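# Optimal Dimension Dependence for Adversarial Linear Contextual Bandits with Drifting Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear contextual bandits with obliviously chosen loss vectors and independent random action sets, whose distributions have cumulative total variation distance $V$ from an unknown reference. For $T$ rounds and at most $K$ actions in dimension $d$, Phoelich, Olkhovskaya and Van Erven [2026] proved the high-probability regret bound $\tilde O(d^3\sqrt{T\log K}+d^{5/2}V)$. We improve it to
$$\tilde O\big(\sqrt{dT\log K}+\sqrt d\,V\big).$$
The algorithm runs in time polynomial in $d$, $K$ and $T$, uses no simulator, and does not know $V$. The first term is optimal up to logarithms. We also prove that no algorithm with this first term can have a smaller power of $d$ in the second. The main tool is a loss estimator in which no single context has influence more than $\tilde O(\sqrt d)$.

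## 1 Introduction

In a linear contextual bandit, the learner is repeatedly shown a set of vectors in $\mathbb R^d$, called the context. It picks one and observes only that vector's loss. In the adversarial model of Neu and Olkhovskaya [2020], the linear loss function changes arbitrarily over time while the contexts are i.i.d.

With a simulator for the contexts, expected regret $\tilde O(\sqrt{dT\log K})$ is attainable [Dai et al., 2023]. This rate is optimal up to logarithms [Cohen et al., 2017, Ito, 2024]. Without a simulator, Liu et al. [2023] obtain expected regret $\tilde O(d^2\sqrt T)$ in polynomial time and $\tilde O(d\sqrt T)$ in exponential time. Van Erven et al. [2025] obtain $\tilde O(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$ in polynomial time.

Phoelich et al. [2026] gave the first efficient algorithm with a high-probability guarantee, and extended it to drifting and to mixing contexts. They asked whether its dependence on $d$ can be improved. The high-probability bound of Levy et al. [2026] for adversarial linear MDPs is $\tilde O(d^{7/4}\sqrt T)$ at constant horizon, but it does not allow drift.

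**Main Contributions** We reduce both powers of $d$ to $1/2$. The table omits polylogarithmic factors in $T/\delta$.

| Contexts | Phoelich et al. [2026] | This paper |
|---|---|---|
| i.i.d. | $d^3\sqrt{T\log K}$ | $\sqrt{dT\log K}$ |
| independent, unknown drift $V$ | $d^3\sqrt{T\log K}+d^{5/2}V$ | $\sqrt{dT\log K}+\sqrt d\,V$ |
| stationary, mixing time $\kappa$ | $\kappa^2d^3\sqrt{T\log K}$ | $\sqrt{\kappa dT\log K}$, given $\kappa$ |

Our main result is the second row, which contains the first. A lower bound shows that its coefficient $\sqrt d$ is optimal: in any guarantee $\alpha_1\sqrt T+\alpha_2V$ with $\sqrt d\le\alpha_1\ll d$, the product $\alpha_1\alpha_2$ must be $\tilde\Omega(d)$.

**Approach** The usual inverse-covariance estimator is too sensitive to drift. If $d$ orthogonal arms are played uniformly, then one unexpected context offering a single arm can move that arm's estimate by $d$. We instead write each action as a combination of actions from a block of observed contexts, in such a way that each observed context has total influence $\tilde O(\sqrt d)$. A rearrangement argument shows that the resulting estimator has cumulative bias $\tilde O(\sqrt d\,V)$ for every policy. Actions that a short block cannot represent are passed to a longer block. Nothing is tuned to $V$, so no meta-algorithm is needed.

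**Related Work** Several ingredients come from earlier work.

- Running exponential weights on every context, and analysing it on an independent one, is due to Neu and Olkhovskaya [2020]. Optimistic bias for high-probability bounds goes back to Auer et al. [2002].
- Collecting data from a frozen copy of the policy follows Schneider and Zimmert [2023].
- The closest estimator is that of Levy et al. [2026], who normalize within nested dyadic blocks and use exchangeability to control bias. They credit Kulkarni et al. (2026) for longer windows at rarer states and optimism at the rarest.
- Our pruning step is a form of outlier removal [Dunagan and Vempala, 2004]. Measuring non-exchangeability through swaps appears in Barber et al. [2023].
- Our lower bound uses nearly orthogonal features as in Lattimore et al. [2020].

For a fixed action set and a known budget $C$ of loss corruption, Liu et al. [2024] obtain $\tilde O(d\sqrt T+\sqrt d\,C)$ under weak corruption. Di and Gu [2026] obtain $\tilde O(\sqrt{dT\log K}+dC)$ under strong corruption, also by controlling an estimator's sensitivity. Both cancel the corruption with a term tuned to $C$.

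## 2 Main Results

### 2.1 General Setting

Let $\mathcal X$ be a subset of the Euclidean unit ball of $\mathbb R^d$. A context is a nonempty subset of $\mathcal X$ with at most $K$ elements. Before play, an adversary fixes $\theta_1,\dots,\theta_T$ with $\|\theta_t\|_2\le\sqrt d$ and $\ell_t(a):=\langle a,\theta_t\rangle\in[0,1]$ for all $a\in\mathcal X$. In round $t$ the learner sees $\mathcal A_t$, picks $a_t\in\mathcal A_t$ and observes $\ell_t(a_t)$.

A policy $\pi$ measurably assigns a distribution $\pi(\mathcal A,\cdot)$ on $\mathcal A$ to each context $\mathcal A$. The regret against it is
$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\Big(\ell_t(a_t)-\sum_{a\in\mathcal A_t}\pi(\mathcal A_t,a)\ell_t(a)\Big).$$
Our upper bounds hold for each fixed $\pi$, including the policy $\pi^*$ of least expected total loss. Throughout, $L=\lceil\log_2(4T)\rceil$ and $O(\cdot)$ hides only absolute constants.

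### 2.2 Independent, Identically Distributed Contexts

**Theorem 1.** *If the contexts are i.i.d., then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\pi)=O\big(L^5\sqrt{dT\ln(2K/\delta)}\big).$$

### 2.3 Non-Stationary, Independent Contexts

Now let $\mathcal A_t\sim P_t$ independently. For any distribution $Q$ on contexts, put
$$V_t=\|P_t-Q\|_1=\int|\mathrm dP_t-\mathrm dQ|,\qquad V=\sum_{t=1}^TV_t .$$
The learner knows none of $P_t$, $Q$ and $V$.

**Theorem 2.** *If the contexts are independent, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\pi)=O\big(L^5\sqrt{dT\ln(2K/\delta)}+L^3\sqrt d\,V\big).$$

Drift changes the expected loss of a fixed policy by at most $V$, so one might hope to remove the second factor $\sqrt d$. The next theorem, proved in Appendix C, rules this out.

**Theorem 3.** *Let $d\ge40$ and $T\ge d^2$, and let $1\le k\le d/2$ be an integer. For every algorithm there is an instance with independent contexts, $K\le d$ and $V\le3k\sqrt{T\ln d}$ on which*
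$$\mathbb E\,\mathrm{Reg}_T(\pi^*)\ge\sqrt{kdT}/3000-1 .$$

Suppose an algorithm guarantees expected regret $\alpha_1\sqrt T+\alpha_2V$ on these instances, where $\sqrt d\le\alpha_1\le d/18000$. Taking $k=\lceil(9000\alpha_1)^2/d\rceil$ gives $\alpha_2\ge\alpha_1/(3k\sqrt{\ln d})$, and hence
$$\alpha_1\alpha_2=\Omega\big(d/\sqrt{\ln d}\big).$$
High-probability bounds with $\delta=1/T$ imply bounds in expectation. So the exponent in $\sqrt d\,V$ cannot be lowered while keeping the first term of Theorem 2, even with unlimited computation.

### 2.4 Stationary, Mixing Contexts

Let the contexts be stationary with $\beta$-mixing coefficients $\beta(\cdot)$.

**Theorem 4.** *Let $\kappa\le T$ satisfy $\beta(\kappa)\le\delta/(2T)$. Run one copy of Algorithm 1, with confidence parameter $\delta/(2\kappa)$, on each residue class of rounds modulo $\kappa$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_T(\pi)=O\big(L^5\sqrt{\kappa dT\ln(2K/\delta)}\big).$$

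For exponential mixing, $\kappa=O(C_{\rm mix}\ln^{1/r}(2T/\delta))$ suffices, in the notation of Phoelich et al. [2026]. Their algorithm adapts to $\kappa$, whereas Theorem 4 takes it as input.

## 3 Algorithm

### 3.1 Algorithm description

Let $\iota=\ln(8KL/\delta)$, and let $N$ be the least of $1,2,4,\dots$ that is at least $\sqrt{dL^3T/\iota}$. Set
$$J=1+\log_2N,\qquad\tau=8L,\qquad\eta=\frac1{8\tau JN}.$$
If $T<\max\{d,\iota,2JN\}$, our bounds follow from $\mathrm{Reg}_T\le T$ and the learner plays arbitrarily. Assume otherwise. Then $J\le L$, $N+1\le T$ and $N\le2\sqrt{dL^3T/\iota}$.

Group the rounds into *frames* of $2J$ rounds, and the frames into *periods* of $N$ frames. Rounds after the last complete period are played arbitrarily. Number the frames of the complete periods $1,\dots,F$. For each *level* $j\in\{0,\dots,J-1\}$, cut these frames into consecutive *blocks* of $2^j$ frames. The top-level blocks are the periods.

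In each frame $f$, an independent uniformly random bijection assigns the rounds to *slots* $0,\dots,2J-1$. Write $t(f,j)$ for the round in slot $j$. A level-$j$ block $B$ uses only the data of rounds $t(f,j)$ with $f\in B$. Thus no two blocks share data.

### 3.2 Balanced Representation Subroutine

Put
$$\Lambda=512dL^2,\qquad D=9L^3\Lambda,\qquad\Gamma=L\sqrt{8\Lambda}=64L^2\sqrt d .$$

**Lemma 5.** *Consider a list of at most $T$ contexts $\mathcal A_i$, each with nonnegative weights $q_i$ on its actions of total mass $|q_i|\le1$. A deterministic polynomial-time procedure finds numbers $\omega_i(a)\in[0,1]$ and $c_s^{i,a}(y)$, for $a\in\mathcal A_i$, $s\ne i$ and $y\in\mathcal A_s$, with the following properties.*

*(a) For all $i,a$:* $\ \big\|\sum_{s\ne i}\sum_yq_s(y)c_s^{i,a}(y)\,y-\omega_i(a)a\big\|_2\le T^{-2}$.

*(b) For all $i,a$:* $\ \max_{s,y}|c_s^{i,a}(y)|\le1$ *and* $\sum_{s\ne i}\sum_yq_s(y)c_s^{i,a}(y)^2\le1$.

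*(c) For all $s$ and all $\phi:\mathcal A_s\to[-1,1]$:* $\ \sum_{i\ne s}\max_{a\in\mathcal A_i}\big|\sum_yq_s(y)c_s^{i,a}(y)\phi(y)\big|\le\Gamma$.

*(d)* $\ \sum_i\sum_aq_i(a)(1-\omega_i(a))\le\frac1{16}\sum_i|q_i|+D$.

The proof is in Appendix A. By (a), the other contexts represent a fraction $\omega_i(a)$ of action $a$. By (d), this covers most of the weight. Property (c) limits the influence of each context.

### 3.3 Block Estimates and Updates

All objects below are functions of a pair $(\mathcal A,a)$. The function $\rho_{f,j}$ is the fraction of frame $f$'s loss that levels below $j$ have left unestimated. Initially $\rho_{f,0}=1$.

Let $B$ be a level-$j$ block, and let $\bar p$ be the policy at the start of its period. Put
$$\rho_B=\max_{f\in B}\rho_{f,j},\qquad q=\bar p\,\rho_B.$$
Draw and store independent uniform *tags* $U_0$ and $(U_f)_{f\in B}$ in $[0,1]$, fresh for this block.

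Given any context $\mathcal A$, form a list with $\mathcal A$ as entry $0$ and $\mathcal A_{t(f,j)}$ as entry $f$, for $f\in B$. Weight each entry by $q$, sort the list by tags, and apply Lemma 5. Define
$$\omega_B(\mathcal A,a)=\omega_0(a),\qquad\rho_{f,j+1}=\rho_{f,j}(1-\omega_B)\quad(f\in B),$$
$$\hat\ell_B(\mathcal A,a)=\rho_B(\mathcal A,a)\,\mathrm{clip}\Bigg(\sum_{f\in B,\ t=t(f,j)}\frac{\rho_{f,j}(\mathcal A,a)}{\rho_B(\mathcal A,a)}\,\rho_B(\mathcal A_t,a_t)\,c_f^{0,a}(a_t)\,\ell_t(a_t)\Bigg).\tag{1}$$
Here $\mathrm{clip}$ is the projection onto $[-\tau,\tau]$, and $0/0=0$. Finally, put
$$u_B=\eta\tau|B|\rho_B,\qquad g_B=\eta|B|\hat\ell_B-4u_B^2 .$$

**Algorithm 1.** Start with the policy $p$ that is uniform on every context. For $f=1,\dots,F$:

1. If $f$ begins a period, set $\bar p=p$.
2. Draw the slots. In slots $j<J$, sample the action from $\bar p$. In the other slots, sample it from $2p-\bar p$.
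3. For each block $B$ ending with $f$, in increasing order of level, update $p(\mathcal A,a)\propto p(\mathcal A,a)e^{-g_B(\mathcal A,a)}$.

Write $p_f$ for the policy during frame $f$, and $p_B$ for the policy just before the update of block $B$.

We have $u_B\le1/8$ and $|g_B|\le\frac32u_B\le3|B|/(16JN)$. Between the start of $B$ and its own update, only its proper sub-blocks are processed, and their sizes sum to at most $J|B|$. So any two policies $p,p'$ from this interval satisfy, pointwise,
$$p\le e^{3|B|/(8N)}p'\le\Big(1+\frac{|B|}{2N}\Big)p'.\tag{2}$$
In particular, $p_f$ and $p_B$ are within a factor $3/2$ of $\bar p$. Hence $2p_f-\bar p$ is a valid policy.

### 3.4 Computational efficiency

Policies are stored implicitly. For each finished block we keep its data, its tags, and the values of $q$ and $\rho_B$ on its own contexts. To evaluate all the functions above on a new context, we pass through the finished blocks in order and call Lemma 5 once per block. There are at most $T$ blocks, so the algorithm uses $\mathrm{poly}(d,K,T)$ operations on real numbers.

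## 4 Analysis

### 4.1 General regret bound

**Lemma 6.** *For independent contexts and any fixed $\pi$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T(\pi)=O\big(L^{9/2}\sqrt{dT\iota}+L^3\sqrt d\,V\big).$$

The proof rests on a statement about a single block. Write
$$\langle p,g\rangle_Q=\mathbb E_{\mathcal A\sim Q}\sum_{a\in\mathcal A}p(\mathcal A,a)g(\mathcal A,a),$$
where only the independent context $\mathcal A$ is integrated out. For a level-$j$ block $B$ and $f\in B$, define
$$w_{f,j}=\rho_{f,j}\omega_B,\qquad\ell_B=\frac1{|B|}\sum_{f\in B}w_{f,j}\ell_{t(f,j)},\qquad V_B=\sum_{f\in B}V_{t(f,j)} .$$
Then $\sum_{j<J}w_{f,j}=1-\rho_{f,J}$, $\ 0\le\ell_B\le\rho_B$ and $\sum_BV_B\le V$.

Realize the action in each slot of each frame through its own independent random seed. Let $\mathbb E_B$ condition on all slot assignments, and on the contexts, seeds and tags of the blocks processed before $B$. This fixes $\bar p$, $p_B$ and $(\rho_{f,j})_{f\in B}$. The contexts, seeds and tags of $B$ remain independent, with their original laws.

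**Lemma 7.** *For every policy $p$ that is fixed under this conditioning,*
$$\big|\mathbb E_B\langle p,\hat\ell_B-\ell_B\rangle_Q\big|=O\big(\Gamma V_B/|B|+1/T\big).\tag{3}$$
*Moreover,*
$$\mathbb E_B\langle\bar p,\rho_B(1-\omega_B)\rangle_Q\le\tfrac1{16}\langle\bar p,\rho_B\rangle_Q+(D+V_B)/|B| .\tag{4}$$

The proof is in Appendix B.

### 4.2 Instantiating the three settings

Since $\iota=O(L\ln(2K/\delta))$, Lemma 6 gives Theorem 2. Theorem 1 is the case $V=0$.

For Theorem 4 we use a standard fact [Yu, 1994]. Replacing $n$ terms of a stationary process, spaced $\kappa$ apart, by independent copies changes the probability of any event about them by at most $(n-1)\beta(\kappa)$. So Lemma 6 with $V=0$ holds for all $\kappa$ copies, except with probability $\delta/2+T\beta(\kappa)\le\delta$. Their horizons $T_i$ satisfy $\sum_i\sqrt{T_i}\le\sqrt{\kappa T}$, and $\ln(16KL\kappa/\delta)=O(L\ln(2K/\delta))$. Summing the bounds proves the theorem.

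### 4.3 Proof of Lemma 6

We use Azuma's inequality and the following consequence of $e^x\le1+2x$ on $[0,1]$. For adapted $X_i\in[0,1]$ and any $x>0$, with probability at least $1-e^{-x}$,
$$\sum_iX_i\le2\sum_i\mathbb E[X_i\mid\text{past}]+x.\tag{5}$$
There will be $J+4$ exceptional events, each of probability at most $e^{-\iota}$. Their total probability is at most $\delta$.

**Regret decomposition.** Given the earlier frames and $\mathcal A_t$, the action in a round $t$ of frame $f$ has law $\frac12\bar p+\frac12(2p_f-\bar p)=p_f$. Put $\bar\ell_f=\frac1{2J}\sum_{t\in f}\ell_t$. Azuma's inequality over frames, followed by replacing each $P_t$ with $Q$, gives
$$\mathrm{Reg}_T(\pi)\le2J\sum_f\langle p_f-\pi,\bar\ell_f\rangle_Q+V+2JN+O(\sqrt{LT\iota}).\tag{6}$$
The sum over $f$ equals the sum of the following four terms, where $j$ denotes the level of $B$ in the second:
$$\begin{aligned}
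\mathrm{REST}&=\sum_f\langle p_f-\pi,\rho_{f,J}\bar\ell_f\rangle_Q,\\
\mathrm{DELAY}&=\sum_B\sum_{f\in B}\langle p_f-p_B,w_{f,j}\ell_{t(f,j)}\rangle_Q,\\
\mathrm{HEDGE}&=\sum_B|B|\,\langle p_B-\pi,\ell_B\rangle_Q,\\
\mathrm{SLOTS}&=\sum_f\sum_{j<J}\langle p_f-\pi,w_{f,j}(\bar\ell_f-\ell_{t(f,j)})\rangle_Q .
\end{aligned}$$

**Bounding REST and DELAY.** For $j<J$, let $m_j$ be the sum of $\langle\bar p,\rho_B\rangle_Q$ over the $F/2^j$ blocks of level $j$. Let $m_J$ be the sum of $\langle\bar p,\rho_B(1-\omega_B)\rangle_Q$ over the top-level blocks.

Above level $0$, the function $\rho_B$ is the maximum of $\rho_{B'}(1-\omega_{B'})$ over the two halves $B'$ of $B$. Hence (4) and (5) give, for each $j<J$,
$$m_{j+1}\le\sum_{B\text{ of level }j}\langle\bar p,\rho_B(1-\omega_B)\rangle_Q\le\frac{m_j}8+\frac{2DF}{4^j}+\frac{2V}{2^j}+\iota .$$
Since $m_0=F$, induction yields $m_j\le16DF4^{-j}+8V2^{-j}+2\iota$. Therefore
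$$W:=\frac1N\sum_{j=0}^J4^jm_j=O\Big(\frac{DT}N+V+N\iota\Big).$$
Losses are nonnegative, so (2) gives
$$\mathrm{REST}\le\tfrac32Nm_J\le W,\qquad\mathrm{DELAY}\le\sum_B\frac{|B|^2}{2N}\langle p_B,\rho_B\rangle_Q\le W.$$

**Bounding HEDGE.** Since $|g_B|\le1$, the standard exponential weights inequality holds on every context. Integrating it over $Q$ gives
$$\sum_B\langle p_B-\pi,g_B\rangle_Q\le\ln K+\sum_B\langle p_B,g_B^2\rangle_Q.$$
Put $z_B=\eta|B|(\hat\ell_B-\ell_B)$ and
$$\xi_B=\langle\pi,z_B-4u_B^2\rangle_Q+\langle p_B,-z_B-4u_B^2\rangle_Q.$$
Substituting $\eta|B|\ell_B=g_B+4u_B^2-z_B$, we obtain
$$\eta\,\mathrm{HEDGE}\le\ln K+\sum_B\xi_B+11\sum_B\langle p_B,u_B^2\rangle_Q .$$
We have $|z_B|\le2u_B\le1/4$, and $e^{x-x^2}\le1+x$ for $x\ge-1/2$. Jensen's inequality therefore gives
$$e^{\xi_B/2}\le1+\tfrac12\langle\pi-p_B,z_B\rangle_Q.$$
By (3), $\mathbb E_Be^{\xi_B/2}\le\exp\big(O(\eta\Gamma V_B+\eta|B|/T)\big)$. Iterate over the blocks, use $\sum_B|B|\le T$, and apply Markov's inequality. Outside one exceptional event, $\sum_B\xi_B\le2\iota+O(\eta\Gamma V+\eta)$. Using $p_B\le\frac32\bar p$ in the remaining sum,
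$$\mathrm{HEDGE}\le3\iota/\eta+O(\Gamma V+1)+17LW/J .$$

**Bounding SLOTS.** Let $Y_f$ be the contexts of frame $f$ listed by slot, and let $\sigma_f=t(f,\cdot)$. The pairs $(Y_f,\sigma_f)$ are independent across frames. Let $\mathcal H_f$ be generated by all lists $Y_1,\dots,Y_F$, all seeds and tags, and $\sigma_1,\dots,\sigma_{f-1}$.

The policy $p_f$ is $\mathcal H_f$-measurable. So is each $w_{f,j}$, because it depends only on $\bar p$ and on the slot-ordered contexts and tags of the current period.

Given $\mathcal H_f$, the law of $\sigma_f$ is its law given $Y_f$. Let $e_f\in[0,2]$ be the $L^1$ distance of this law from uniform. The law of $(Y_f,\sigma_f)$ is within $\sum_{t\in f}V_t$ of $Q^{2J}\otimes\mathrm{Unif}$, and so is the product of its marginals. Thus $\mathbb Ee_f\le2\sum_{t\in f}V_t$. The $e_f$ are independent, so (5) gives $\sum_fe_f=O(V+\iota)$.

The $f$-th summand of SLOTS lies in $[-2,2]$ and has mean zero for uniform $\sigma_f$. Its conditional mean is therefore at most $2e_f$. By Azuma's inequality,
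$$\mathrm{SLOTS}=O(\sqrt{F\iota}+V+\iota).$$

**Combining terms.** Substituting into (6),
$$\mathrm{Reg}_T(\pi)=O\big(L^3N\iota+dL^6T/N+L^3\sqrt d\,V+\sqrt{LT\iota}\big).$$
The choice of $N$ proves Lemma 6. ∎

## 5 Conclusion

Regret $\tilde O(\sqrt{dT\log K}+\sqrt d\,V)$ is attainable with high probability, in polynomial time, and without knowing $V$. Both exponents of $d$ are optimal in the sense of Section 2.3.

Three questions remain open.

- For $\sqrt T\ll V\ll d\sqrt T$, Theorem 3 gives $\tilde\Omega(\sqrt{dV}\,T^{1/4})$. We do not know whether a guarantee that is nonlinear in $V$ can match it.
- Our running time is polynomial in $K$, whereas the reduction used by Phoelich et al. [2026] also handles succinctly described polytopes. It would be useful to obtain our rate in that model.
- It remains to remove the knowledge of $\kappa$ from Theorem 4.

## A Proof of Lemma 5

We represent each action in stages, using groups of $2,4,8,\dots$ contexts. The residual that reaches a group of size $2^l$ has norm $O(\sqrt{\Lambda/2^l})$. This offsets the factor $\sqrt{2^l}$ lost when summing influences over the group. Write $\|x\|_G^2=x^\top Gx$.

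**Buckets.** For $\mu\in\{1,\frac12,\dots,2^{1-L}\}$, put the indices with $|q_i|\in(\mu/2,\mu]$ in one bucket. Call a bucket of $n'$ indices *large* if $n'\mu\ge8L^2\Lambda$. Outside the large buckets, set $\omega_i=0$ and $c^{i,a}=0$. The total weight there is at most $8L^3\Lambda+1\le D$. Coefficients between different buckets are zero.

It remains to treat one large bucket, proving (d) without the additive term. Put $\tilde q_i=q_i/\mu$, and pad with empty sets to $n=2^h<2n'$ indices. Then
$$h<L,\qquad8L^2\Lambda\le\min\{n\mu,T\},\qquad|\tilde q_i|\le1,\qquad\sum_i|\tilde q_i|\ge n/4 .$$

**Trees.** Identify the indices with the field $\mathbb F_{2^h}$. Fix $\mathbb F_2$-subspaces $E_0\subset\dots\subset E_h$ with $\dim E_l=l$. Each nonzero field element $x$ defines a binary tree whose nodes at height $l$ are the cosets of $xE_l$. For a uniformly chosen tree and $i\ne s$,
$$\Pr(i\text{ and }s\text{ share a node of height }l)=\frac{2^l-1}{n-1}\le\frac{2^l}n.\tag{7}$$
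We carry out the next two steps on each of the $n-1$ trees and then average.

**Pruning.** Let $\gamma=T^{-6}$. Initially all pairs $(i,y)$ with $y\in\mathcal A_i$ are *alive*. For each index $i$ and node $v$, maintain
$$\Sigma_i=\sum_{y:\,(i,y)\text{ alive}}\tilde q_i(y)yy^\top,\qquad H_i=\gamma I+\Sigma_i,\qquad G_v=\sum_{i\in v}H_i .$$
While some alive $(i,y)$ and node $v\ni i$ satisfy $\|y\|_{G_v^{-1}}^2>\Lambda/|v|$, delete the first such pair and charge its weight to $v$.

This deletion multiplies $\det G_v$ by $1-\tilde q_i(y)\|y\|^2_{G_v^{-1}}\le e^{-\tilde q_i(y)\Lambda/|v|}$. No determinant ever increases, and $\gamma|v|I\preceq G_v\preceq(1+\gamma)|v|I$ throughout. So the weight charged to $v$ is at most
$$|v|\,d\ln(1+1/\gamma)/\Lambda\le6dL|v|/\Lambda.$$
The total deleted weight is at most $6dL^2n/\Lambda$.

**Residuals.** Fix a surviving pair $(i,a)$. Let $v_l$ be the ancestor of $i$ at height $l$, and put
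$$G_l=G_{v_l},\qquad R_l=H_i^{1/2}G_l^{-1}H_i^{1/2},\qquad r_0=H_i^{-1/2}a,\qquad r_l=R_lr_{l-1}.$$
*Accept* $(i,a)$ if $\|r_l\|_2^2\le\Lambda2^{-l}$ for all $0\le l<h$.

We have $R_0=I$ and $0\preceq R_l\preceq I$. By induction, $\sum_a\tilde q_i(a)r_lr_l^\top\preceq R_l$, where the sum is over surviving $a$. The traces of $R_l$ sum to $d$ over the indices in a node of height $l$. By Markov's inequality, the weight rejected at each height is at most $dn/\Lambda$. Together with pruning, the weight that is not accepted is at most
$$7dL^2n/\Lambda\le n/64\le\tfrac1{16}\sum_i|\tilde q_i|.\tag{8}$$

After pruning, each surviving $y$ satisfies $yy^\top\preceq(\Lambda/n)G_h$. Also $\gamma I\preceq G_h/n$. Hence $H_i\preceq G_h/2$ and $R_h\preceq I/2$. For an accepted pair define
$$\tilde r_l=r_{l-1}\ \ (1\le l<h),\qquad\tilde r_h=(I-R_h)^{-1}r_{h-1},\qquad z_l=G_l^{-1}H_i^{1/2}\tilde r_l .$$
Since $(G_l-H_i)z_l=H_i^{1/2}(I-R_l)\tilde r_l$, the sum below telescopes, and
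$$\sum_{l=1}^h(G_l-H_i)z_l=a,\qquad\|z_l\|_{G_l}^2\le\|\tilde r_l\|_2^2\le8\Lambda2^{-l}.\tag{9}$$

**Output.** Set $c^{i,a}_{s,l}(y)=\langle y,z_l\rangle$ if $(i,a)$ is accepted, $s\in v_l\setminus\{i\}$ and $(s,y)$ survives. Otherwise set it to zero. With $\mathbb E$ the average over trees, return
$$c_s^{i,a}=\frac1\mu\sum_{l=1}^h\mathbb E\,c_{s,l}^{i,a},\qquad\omega_i(a)=\mathbb E\,\mathbb I\{(i,a)\text{ is accepted}\}.$$
Each tree has at most $nK$ deletions, so the procedure takes polynomial time. Property (d) follows from (8).

*Property (a).* On an accepting tree, the represented vector is $\sum_l\sum_{s\in v_l\setminus\{i\}}\Sigma_sz_l$. By (9) and $G_l\succeq\gamma2^lI$, its distance from $a$ is at most
$$\sum_l\gamma2^l\|z_l\|_2\le L\sqrt{8\gamma\Lambda}\le T^{-2}.$$
On the other trees the represented vector is zero. Averaging gives (a).

*Property (b).* Pruning and (9) give $|c_{s,l}^{i,a}(y)|\le3\Lambda2^{-l}$. By (7), $|c_s^{i,a}(y)|\le3L\Lambda/(n\mu)\le1$. By (7), Cauchy–Schwarz and (9),
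$$\sum_{s,y}\tilde q_s(y)\big(\mathbb Ec_{s,l}^{i,a}(y)\big)^2\le\frac{2^l}n\,\mathbb E\sum_{s,y}\tilde q_s(y)c_{s,l}^{i,a}(y)^2\le\frac{8\Lambda}n .$$
The triangle inequality over $l$ gives $\sum_{s,y}q_s(y)c_s^{i,a}(y)^2\le8L^2\Lambda/(n\mu)\le1$.

*Property (c).* Fix a tree, and let $v$ be the ancestor of $s$ at height $l$. Put $b=\sum_y\tilde q_s(y)\phi(y)y$, summed over surviving $y$. Then $bb^\top\preceq\Sigma_s\preceq G_v$, so $\|b\|_{G_v^{-1}}\le1$. For an accepted $(i,a)$ with $i\in v$, (9) gives
$$|\langle b,z_l\rangle|\le\|G_v^{-1}b\|_{H_i}\sqrt{8\Lambda2^{-l}}.$$
The right side does not depend on $a$. Moreover, $\sum_{i\in v}\|G_v^{-1}b\|_{H_i}^2=\|b\|^2_{G_v^{-1}}\le1$. By Cauchy–Schwarz, the right sides sum to at most $\sqrt{8\Lambda}$ over the $2^l$ indices of $v$. Summing over $l$ and averaging over trees proves (c). ∎

## B Proof of Lemma 7

Work under $\mathbb E_B$ and relabel the frames of $B$ as $1,\dots,n$. Let $Z_s$ be the tagged context of the $s$-th data round, and let $\vartheta_s$ be its loss vector. Let $Z_0=(\mathcal A_0,U_0)$ with $\mathcal A_0\sim Q$ independent. Let $\epsilon_s$ be the $L^1$ distance between the laws of $Z_s$ and $Z_0$, so that $\sum_s\epsilon_s=V_B$.

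The $Z_i$ are independent. The function $q$ is fixed and the list is sorted by tags. Therefore permuting $Z_0,\dots,Z_n$ merely permutes the output of Lemma 5.

**Proof of (4).** Put $h_i=\sum_aq_i(a)(1-\omega_i(a))-|q_i|/16$. Then $|h_0-h_i|\le1$, and $\sum_{i=0}^nh_i\le D$ by (d). If $Z_i$ had the law of $Z_0$, symmetry would give $\mathbb E(h_0-h_i)=0$. Hence $\mathbb E(h_0-h_i)\le\epsilon_i$. Summing gives $(n+1)\mathbb Eh_0\le D+V_B$.

**Proof of (3).** Draw $a\sim p(\mathcal A_0,\cdot)$. Put $\rho=\rho_B(\mathcal A_0,a)$ and $r_s=\rho_{s,j}(\mathcal A_0,a)/\rho\in[0,1]$. For a permutation $\sigma$ of $\{1,\dots,n\}$, define
$$b(s,k)=r_s\sum_yq_k(y)c_k^{0,a}(y)\langle y,\vartheta_s\rangle,\qquad M_\sigma=\sum_sb(s,\sigma(s)),\qquad M=M_{\rm id}.$$
Thus $M_\sigma$ is the value that $M$ takes when $(Z_s)_{s\ge1}$ is replaced by $(Z_{\sigma(s)})_{s\ge1}$.

*Step 1: averaging over actions.* Let $S$ be the sum inside (1). Given $Z_0,\dots,Z_n$ and $a$, its terms are independent and its mean is $M$. By (b), the terms lie in $[-1,1]$ and their second moments sum to at most $1$. So $\mathbb E|S-M|\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ also gives $\Pr(|S-M|\ge x)\le2e^{1-x}$.

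Define
$$\psi_\pm(x)=\mathrm{clip}(x)\pm\min\{1,(|x|-\tau/2+1)_+\}.$$
These functions are $2$-Lipschitz and bounded by $\tau+1$. We claim that
$$\psi_-(M)-2e^{1-\tau/2}\le\mathbb E[\mathrm{clip}(S)\mid Z,a]\le\psi_+(M)+2e^{1-\tau/2}.\tag{10}$$
If $|M|\ge\tau/2$, this follows from $\mathbb E|S-M|\le1$. Otherwise clipping changes the mean by at most $\mathbb E(|S-M|-\tau/2)_+\le2e^{1-\tau/2}$.

*Step 2: a uniformly random order.* Fix $Z$ and $a$, and let $\sigma$ be uniform. By (a) and $\|\vartheta_s\|_2\le\sqrt d\le T$,
$$|\rho\,\mathbb E_\sigma M_\sigma-\ell_B(\mathcal A_0,a)|\le1/T,\qquad|\mathbb E_\sigma M_\sigma|\le2.$$
By (b), the numbers $b_k=\max_s|b(s,k)|$ satisfy $\sum_kb_k^2\le1$. In particular $|M_\sigma|\le\sqrt n$.

We use the permutation martingale of Maurey [1979], revealing $\sigma^{-1}(k)$ in decreasing order of $b_k$. The completions of two possible outcomes at step $k$ are matched by transposing $k$ with an unrevealed index. This changes $M_\sigma$ by at most $4b_k$. The Azuma–Hoeffding inequality gives
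$$\Pr(|M_\sigma-\mathbb E_\sigma M_\sigma|\ge x)\le2e^{-x^2/8}.$$
Now $\psi_\pm(x)=x$ for $|x|\le4L-1$, and $|\psi_\pm(x)-x|\le|x|+1$ everywhere. Since $L\ge3$, taking $x=3L$ in the tail bound shows that
$$\rho\,\mathbb E_\sigma\psi_\pm(M_\sigma)=\ell_B(\mathcal A_0,a)+O(1/T).\tag{11}$$

*Step 3: the cost of reordering.* We show that, for every fixed $\sigma$,
$$\big|\mathbb E[\rho\,\psi_\pm(M)]-\mathbb E[\rho\,\psi_\pm(M_\sigma)]\big|=O(\Gamma V_B/n).\tag{12}$$
Every permutation is a product of two involutions, because a cycle is a product of two reflections. A reordered sequence is still independent and has the same $V_B$. So it suffices to treat an involution $\sigma$.

For each transposed pair $\{s,s'\}$, let $\nu$ be the law of $(Z_s,Z_{s'})$ and $\nu'$ the law of $(Z_{s'},Z_s)$. Using an independent coin, *mark* the pair with conditional probability
$$1-\frac{\mathrm d(\nu\wedge\nu')}{\mathrm d\nu}(Z_s,Z_{s'}).$$
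The pair is marked with overall probability $\frac12\|\nu-\nu'\|_1\le\epsilon_s+\epsilon_{s'}$. So the set $\mathcal D$ of indices in marked pairs satisfies $\mathbb E|\mathcal D|\le2V_B$.

The measure $\nu\wedge\nu'$ is symmetric. Hence swapping only the marked pairs produces the same law as swapping all pairs, jointly with $(Z_0,a)$. Let $M'$ be the value of $M$ after swapping the marked pairs. For $0\le i\le n$, put
$$I_i=\min\Bigg\{\tau+1,\ \sum_{k\in\mathcal D\setminus\{i\}}\ \sum_{s\in\{k,\sigma(k)\}}\max_{a'}\Big|\sum_yq_k(y)c_k^{i,a'}(y)\langle y,\vartheta_s\rangle\Big|\Bigg\},$$
where $a'$ ranges over the context in $Z_i$. Then $|\psi_\pm(M)-\psi_\pm(M')|\le2I_0$. By (c), $\sum_iI_i\le2\Gamma|\mathcal D|$.

To compare $I_0$ with $I_i$ for $i\ge1$, modify the experiment. Give $Z_i$ and $Z_{\sigma(i)}$ the law of $Z_0$, and never mark their pair. This changes the joint law of $(Z,\mathcal D)$ by at most $3(\epsilon_i+\epsilon_{\sigma(i)})$ in $L^1$. In the modified experiment, exchanging $Z_0$ and $Z_i$ preserves the joint law and exchanges $I_0$ with $I_i$. Thus, in the original experiment,
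$$\mathbb EI_0\le\mathbb EI_i+3(\tau+1)(\epsilon_i+\epsilon_{\sigma(i)}).$$
Averaging over $i=1,\dots,n$ gives $\mathbb EI_0\le(4\Gamma+6\tau+6)V_B/n$. Since $\tau\le\Gamma$, this proves (12).

Finally, $\mathbb E_B\langle p,\hat\ell_B\rangle_Q=\mathbb E[\rho\,\mathrm{clip}(S)]$. Apply (10), then (12) averaged over $\sigma$, then (11). Using $\psi_+$ for the upper bound and $\psi_-$ for the lower bound gives (3). ∎

## C Proof of Theorem 3

We embed $k$ separate multi-armed bandits in $\mathbb R^d$. Drift is used to erase the information that linearity would share between their arms.

**Contexts.** Put
$$m=\lfloor d/2\rfloor,\qquad r=\lfloor d/(2k)\rfloor\ge\frac d{4k},\qquad\varrho=\min\Big\{1,4\sqrt{\frac{k\ln d}d}\Big\},\qquad\Delta=\frac1{128}\sqrt{\frac{km}T}.$$
There are unit vectors $u_1,\dots,u_m\in\mathbb R^r$ with $|\langle u_a,u_b\rangle|\le\varrho$ for $a\ne b$. Indeed, for normalized random sign vectors, each pair violates this with probability at most $2/m^2$ by Hoeffding's inequality.

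For $i\in[k]$, context $\mathcal A^i$ consists of the unit vectors
$$x_{i,a}=(e_a,\ e_i\otimes u_a)/\sqrt2\in\mathbb R^{m+kr}\subseteq\mathbb R^d,\qquad a\in[m],$$
where $e_a$ and $e_i$ are standard basis vectors. Let $\mathcal X$ be the union of these contexts, and let $Q$ be uniform on them.

**Losses.** Consider the density $f(x)=12(1-8|x-\frac12|)_+^2$ and its lower envelope $\underline f(x)=\min_{|z|\le\varrho\Delta}f(x+z)$. Since $f$ is symmetric and unimodal, $\epsilon:=1-\int\underline f\le24\varrho\Delta$.

Draw good arms $s_1,\dots,s_k$ independently and uniformly from $[m]$. Put
$$h_{i,a}=\Delta\langle u_a,u_{s_i}\rangle,\qquad f_{i,a}(x)=f(x+\Delta\,\mathbb I\{a=s_i\}).$$
Then $f_{i,a}\ge\underline f(\cdot+h_{i,a})$. Before play, generate each pair $(\theta_t,P_t)$ independently as follows.

- With probability $1-\epsilon$, draw $\zeta$ with density $\underline f/(1-\epsilon)$. Set $\theta_t=\sqrt2\,(\zeta\mathbf 1,\,-\Delta\sum_ie_i\otimes u_{s_i})$ and $P_t=Q$.
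- With probability $\epsilon$, draw $i$ uniformly, and draw each $w_a$ with density $(f_{i,a}-\underline f(\cdot+h_{i,a}))/\epsilon$. Set $\theta_t=\sqrt2\,(w,0)$, and let $P_t$ be the point mass at $\mathcal A^i$.

All losses on $\mathcal X$ lie in $[1/4,3/4]$, and $\|\theta_t\|_2\le\sqrt d$. Each round of the second kind adds at most $2$ to $V$. By (5), except with probability $1/T$,
$$V\le4\epsilon T+2\ln T\le3k\sqrt{T\ln d}.\tag{13}$$

**Regret.** Given the good arms, and averaging over the construction, the rounds are i.i.d. The context is uniform, and in context $i$ the loss of arm $a$ has density exactly $f_{i,a}$. We may therefore view each arm as returning successive entries of its own i.i.d. sequence.

Let $T_i$ count the occurrences of context $i$, and let $N_i$ count the pulls of its good arm. The expected regret against the policy that plays the good arms is $\Delta\sum_i\mathbb E(T_i-N_i)$.

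Fix $i$ and put $n=\lceil4T/(km)\rceil\le5T/(km)$. If all arms of context $i$ had density $f$, play would be independent of $s_i$. Markov's inequality would then give $\Pr(N_i\le n)\ge3/4$.

This event depends on the good arm's sequence only through its first $n$ entries. We have
$$\|\sqrt f-\sqrt{f(\cdot+\Delta)}\|_2\le\Delta\|(\sqrt f)'\|_2\le14\Delta.$$
By subadditivity of the squared Hellinger distance, shifting these $n$ entries changes any probability by at most $14\Delta\sqrt n\le1/4$. Thus $\Pr(N_i\le n)\ge1/2$.

Chebyshev's inequality gives $\Pr(T_i<T/(2k))\le4k/T\le1/4$. Also $n\le T/(4k)$, since $m\ge20$. Hence $\mathbb E(T_i-N_i)\ge T/(16k)$, and the expected regret is at least
$$\Delta T/16\ge\sqrt{kdT}/3000.$$

Instances violating (13) contribute at most $1$ to this expectation. On every instance, the expected regret against $\pi^*$ is at least that against the good arms. If the claimed bound is positive, some instance satisfying (13) therefore attains it. Otherwise an i.i.d. instance with zero losses does. ∎
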